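# Optimal Decentralized Algorithms for Saddle Point Problems with Bounded Disagreement at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth strongly-convex-strongly-concave problems over time-varying networks need about $\chi L/\mu$ communication rounds in the worst case, whereas minimization needs $\chi\sqrt{L/\mu}$. We show that, for convex-concave summands, this gap is caused entirely by the disagreement $\zeta$ between local gradients at the solution. We determine the number of rounds as a function of $\zeta$, up to a constant factor. When the devices share an equilibrium, min-max problems need no more communication than minimization, however strong the coupling between the players. The algorithm is also optimal in local computation. For $\zeta>0$, the lower bound holds for arbitrary protocols with unlimited local computation and exponentially long messages.

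## 1 Introduction

Many games and robust learning problems are built from data held by different devices. They take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$

where only device $m$ knows $f_m$. In the decentralized setting there is no server. Devices talk to their neighbors in a graph that may change at every round, and the main cost is the number of rounds.

Beznosikov, Rogozin, Kovalev and Gasnikov [1] showed that reducing the distance to the solution from $R$ to $\varepsilon$ takes $\tilde\Theta(\chi\frac L\mu\log\frac R\varepsilon)$ rounds. Here $\chi$ is the condition number of the network and $L/\mu$ is that of the objective. They stress that $L/\mu$ cannot be replaced by $\sqrt{L/\mu}$, as it can for minimization [2].

The square root is also impossible for gradient evaluations on a single machine. It is therefore natural to think that the network inherits this obstacle. We show that the two obstacles are different. The one for communication is the disagreement at the solution $z^*$,

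$$\zeta^2=\frac1M\sum_{m=1}^M\|F_m(z^*)-F(z^*)\|^2,$$

where $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$. This quantity vanishes in the interpolation regime, where all local gradients are zero at $z^*$. A device may then still have a large set of equilibria and be unable to find $z^*$ alone.

### 1.1 Our contribution

*Tight complexity.* For $L$-smooth convex-concave summands with a $\mu$-strongly-convex-strongly-concave average and $\zeta\le LR$, the optimal number of rounds is

$$\Theta\left(\chi\sqrt{\frac L\mu}\,\log\frac R\varepsilon+\chi\,\frac L\mu\,\log\Big(1+\frac{\zeta}{L\varepsilon}\Big)\right).\tag{2}$$

With separate smoothness constants for $x$, $y$ and their coupling, the coupling enters only the second term.

*Optimal algorithm.* Our method attains (2) with $O(\frac L\mu\log\frac R\varepsilon)$ local gradient evaluations, which is also optimal. It allows constraints and applies to general monotone variational inequalities.

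*Lower bounds.* We prove (2) in the linear-span model of [1]. For $\zeta>0$ we also prove it for all randomized protocols, even if each device knows its function completely. In particular, the lower bound of [1] needs no span assumption.

### 1.2 Related works

*Decentralized saddle point problems.* The extra logarithm in [1] was removed in [3], and unequal strong convexity constants are treated in [4]. Better rates are known when the local Hessians are similar [5], which we do not assume. Heterogeneity measures appear in analyses of local methods [6, 7]. With a server, ProxSkip-VIP [8] needs a number of rounds proportional to the square root of a cocoercivity ratio. It requires each local operator to be quasi-strongly monotone, and its worst-case rate is $L/\mu$. To our knowledge, no earlier result obtains the accelerated rate from agreement at the solution. For minimization, such agreement does not improve the optimal rate [9].

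*Oracle complexity.* For nonlinear coupling, the optimal number of gradient evaluations was recently shown to exceed the rate for bilinear coupling [10]. Our results show that communication keeps the bilinear rate.

*Techniques.* The algorithm combines the partial inverse method [11], relative error criteria [12], communication sliding [13], restarted averaging [14] and error feedback for changing graphs [2]. The span lower bound uses alternating chains [15, 16] and the moving star of [2]. The unrestricted bound uses pointer chasing [17] and locally flat gadgets in the spirit of [18]. A cutoff compensated by a convex penalty also appears in [19].

| disagreement | upper bound of [1, 3] | this paper, upper and lower |
|---|---|---|
| $\zeta=0$ | $\chi\frac L\mu\log\frac R\varepsilon$ | $\chi\sqrt{L/\mu}\log\frac R\varepsilon$ |
| $\zeta\le L\varepsilon$ | $\chi\frac L\mu\log\frac R\varepsilon$ | $\chi\big(\sqrt{L/\mu}\log\frac R\varepsilon+\frac{\zeta}{\mu\varepsilon}\big)$ |
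| $L\varepsilon\le\zeta\le LR$ | $\chi\frac L\mu\log\frac R\varepsilon$ | $\chi\big(\sqrt{L/\mu}\log\frac R\varepsilon+\frac L\mu\log\frac{2\zeta}{L\varepsilon}\big)$ |

**Table 1.** Communication rounds needed to reach distance $\varepsilon$ from the solution.

## 2 Preliminaries

The set $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d$ is nonempty, closed and convex, and $z=(x,y)$. Bold letters denote tuples $\mathbf a=(a_1,\dots,a_M)$, with $\langle\mathbf a,\mathbf b\rangle=\frac1M\sum_m\langle a_m,b_m\rangle$. The tuple $\bar{\mathbf a}$ repeats the mean of $\mathbf a$, and $\Pi\mathbf a=\mathbf a-\bar{\mathbf a}$. We write $\mathbf F(\mathbf z)=(F_m(z_m))_m$ and $\mathbf z^*=(z^*,\dots,z^*)$.

**Problem setting.**

*Assumption 1.* Each $f_m$ is differentiable and convex-concave on $\mathbb R^d$. The gradient $\nabla_xf_m$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The gradient $\nabla_yf_m$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$.

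*Assumption 2.* The average $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$ on $\mathbb R^d$.

From now on we rescale $x$ and $y$ so that $\mu_x=\mu_y=1$, and measure everything in the new variables. In terms of the original constants, put

$$\kappa=\max\Big\{\frac{L_x}{\mu_x},\frac{L_y}{\mu_y}\Big\},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad \nu=\sqrt\kappa+\kappa_{xy},\qquad\Lambda=2\kappa+\kappa_{xy}.$$

*Assumption 3.* The starting point satisfies $\|z^0-z^*\|\le R$, and $\|\Pi\mathbf F(\mathbf z^*)\|\le\zeta$.

These assumptions define the class $\mathcal F(\kappa,\kappa_{xy},\zeta,R)$. Its complexity is governed by

$$\mathcal T=\sqrt\kappa\,\ln\frac R\varepsilon+\nu\ln\Big(1+\frac\zeta{\nu\varepsilon}\Big).$$

**Lemma 1.** *The operator $F$ is $1$-strongly monotone. For $\Delta=F_m(z)-F_m(z')$ and $e=z-z'$,*

$$0\le\langle\Delta,e\rangle\le\kappa\|e\|^2,\qquad\|\Delta\|\le\sqrt{2\kappa\langle\Delta,e\rangle}+\kappa_{xy}\|e\|.\tag{3}$$

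*In particular, $F_m$ is $\Lambda$-Lipschitz.*

*Proof.* Consider the Bregman divergences
$$D_1=f_m(x',y)-f_m(z)-\langle\nabla_xf_m(z),x'-x\rangle,\qquad D_2=f_m(z)-f_m(x,y')+\langle\nabla_yf_m(z),y'-y\rangle,$$
and the two obtained by exchanging $z$ and $z'$. The four are nonnegative and sum to $\langle\Delta,e\rangle$. Smoothness gives the first claim in (3), and the same identity for $f$ gives strong monotonicity.

Smoothness and convexity also give $\|\nabla_xf_m(z)-\nabla_xf_m(x',y)\|^2\le2\kappa D_1$ and $\|\nabla_yf_m(z)-\nabla_yf_m(x,y')\|^2\le2\kappa D_2$. The rest of $\Delta$ has norm at most $\kappa_{xy}\|e\|$. ∎

The upper bound uses only the conclusions of Lemma 1. They also hold, with $\kappa=\kappa_{xy}=L/\mu$, for arbitrary monotone $L$-Lipschitz operators with a $\mu$-strongly monotone average.

**Network setting.**

*Assumption 4.* In round $t$ the devices form a connected graph with a gossip matrix $W(t)$. This matrix is symmetric and positive semidefinite, its off-diagonal entries are supported on the edges, and its kernel consists of the constant vectors. Its largest and smallest positive eigenvalues have ratio at most $\chi$.

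Multiplying by $I-W(t)/\lambda_{\max}(W(t))$ in $\lceil3\chi\rceil$ consecutive rounds gives a map $P$, different at each use, with

$$\overline{P\mathbf a}=\bar{\mathbf a},\qquad\|\Pi P\mathbf a\|\le\theta\|\Pi\mathbf a\|,\qquad\theta=\tfrac1{20}.\tag{4}$$

## 3 Main part

We first prove the lower bounds and then give an algorithm that meets them.

### 3.1 Lower bounds

Here $z^0=0$ and, unless stated otherwise, $\mathcal Z=\mathbb R^d$. The letter $C$ denotes absolute constants.

**Definition 1** (span methods [1]). Each device keeps a memory for $x$ and a memory for $y$, both initially $\{0\}$. Between rounds it may add any finite number of linear combinations of stored vectors and of its partial gradients at stored points. In a round it may add everything stored by its neighbors. The output lies in the span of all memories.

**Theorem 1.** *Let $\kappa\ge24$, $\kappa_{xy}\ge0$, $\chi\ge1$, $0\le\zeta\le\nu R$ and $\varepsilon\le R/C$. There are a problem in $\mathcal F(\kappa,\kappa_{xy},\zeta,R)$ and a network satisfying Assumption 4 on which every span method needs $\Omega(\chi\mathcal T)$ rounds to come within $\varepsilon$ of $z^*$.*

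For $\chi\ge3$, take three groups $V_0,V_1,V_2$ of $\ell=\lfloor\chi/3\rfloor$ devices each. The graph is a star whose center runs cyclically through $V_0$. Its Laplacian has condition number $3\ell\le\chi$. For $\chi<3$, take the complete graph on three devices and put $\ell=1$.

A *chain* has variables $w_1,\dots,w_n$, each belonging to $x$ or to $y$, and a constant $w_0$. Its *links* are quadratic forms $g_i(w_{i-1},w_i)$ for $1\le i\le n$. Devices in $V_1$ hold the sum of the odd links, those in $V_2$ hold the sum of the even links, and those in $V_0$ hold zero. Let $E_j=\{w:w_i=0\text{ for }i>j\}$.

**Lemma 2.** *After $K$ rounds on a chain, all memories lie in $E_j$ with $j=\lfloor1+3K/\chi\rfloor$.*

*Proof.* Only the group owning link $i$ can leave $E_{i-1}$ by local computation. Let $t_i$ be the number of rounds completed when this first happens. At that time the other two groups are still in $E_{i-1}$.

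On the star, the next $\ell$ centers are distinct. Until it speaks, each has heard during these rounds only from earlier centers, so its messages lie in $E_{i-1}$. The owners of link $i+1$ therefore remain in $E_{i-1}$ during these rounds. Hence $t_{i+1}-t_i\ge\ell+1\ge\chi/3$. On the complete graph, $t_{i+1}-t_i\ge1\ge\chi/3$. ∎

**Lemma 3.** *Under the conditions of Theorem 1, the class contains a chain whose solution satisfies $\|(w_i^*)_{i>j}\|>\varepsilon$ for some $j=\Omega(\mathcal T)$. Its length is polynomial in $\Lambda$ and $\ln(R/\varepsilon)$.*

*Proof.* We use two chains and take the better one.

*Chain A.* All variables belong to $x$. (One can subtract $y^2/2$ from every $f_m$ for a dummy scalar $y$.) Put
$$g_i=\tfrac\kappa4(w_i-qw_{i-1})^2,\qquad q=1-\sqrt{6/\kappa}\ge\tfrac12.$$
The links of one device involve disjoint variables, so each $f_m$ is $\kappa$-smooth. The average has Hessian at least $\frac\kappa6(1-q)^2I=I$. The point $w^*_i=w_0q^i$ minimizes every link, so the disagreement is zero.

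Scale $w_0$ so that $\|w^*\|=R$. If $q^{2(n-j)}\le\frac12$, the tail after $j$ has norm greater than $\frac R2q^j$. Since $\ln\frac1q\le5/\sqrt\kappa$, we may take any $j\le\frac{\sqrt\kappa}5\ln\frac R{2\varepsilon}$.

*Chain B.* Odd variables belong to $x$ and even ones to $y$. With $\sigma_i=(-1)^{i+1}$ and $1\le b\le\kappa_{xy}/3$, put
$$g_i=\tfrac32\sigma_iw_i^2+3b\,\sigma_{i-1}w_{i-1}w_i.$$
Then $F(w)_i=w_i+b(w_{i+1}-w_{i-1})$, where $w_{n+1}=0$, and Assumptions 1 and 2 hold.

Let $q\in(0,1)$ solve $b(1/q-q)=1$, so that $\ln\frac1q\le\frac1{2b}$. The vector $(w_0q^i)_i$ has residual $b|w_0|q^{n+1}$, and hence lies within that distance of $w^*$. Take $n\ge j+Cb\ln(2b)$ and scale $w_0$ so that $\|w^*\|=r$. The tail after $j$ then has norm greater than $\frac r2e^{-j/(2b)}$. So we may take any $j\le2b\ln\frac r{2\varepsilon}$.

At $w^*$, the operators of $V_2$ have norm at most $6br$, and those of $V_1$ are their negatives. The disagreement is therefore at most $5br$.

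*Choice of parameters.* Let $t=\zeta/\varepsilon$ and $\mathcal T_2=\nu\ln(1+t/\nu)$. If $\kappa_{xy}\le\sqrt\kappa$ or $t\le80$, then $\mathcal T_2=O(\sqrt\kappa\ln\frac R\varepsilon)$ and chain A suffices. Otherwise put
$$b=\min\{\kappa_{xy}/3,\ t/80\}\ge1,\qquad r=\min\{R,\ \zeta/(5b)\}\ge16\varepsilon.$$
If $b=t/80$, then $2b\ln\frac r{2\varepsilon}\ge t/20\ge\mathcal T_2/20$. If $b=\kappa_{xy}/3$, then $b\ge\nu/6$ and $r/\varepsilon\ge3t/(5\nu)$. Thus $1+t/\nu\le(r/2\varepsilon)^2$, which gives $2b\ln\frac r{2\varepsilon}\ge\mathcal T_2/6$. ∎

Theorem 1 follows from Lemmas 2 and 3. The condition $\varepsilon\le R/C$ ensures that $j$ exceeds any prescribed absolute constant.

The next statement shows that agreement alone is not enough for acceleration.

**Proposition 1.** *Let $L\ge12\mu$ and $\varepsilon\le R/C$. The following bounds hold for span methods on problems with $L$-Lipschitz local operators and $\zeta=0$.*

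*(a) If $f$ is $\mu$-strongly-convex-strongly-concave but the $f_m$ need not be convex-concave, $\Omega(\chi\frac L\mu\log\frac R\varepsilon)$ rounds are necessary.*

*(b) If $f$ and all $f_m$ are only convex-concave, on balls of radius $D$, the duality gap after $K$ rounds can be $\Omega(LD^2/(1+K/\chi))$.*

*(c) Even for identical $\mu$-strongly-convex-strongly-concave summands, $\Omega(\frac L\mu\log\frac R\varepsilon)$ successive gradient evaluations are necessary.*

*Proof.* (a) Assign the variables as in chain B, and take $g_i=\frac L4\sigma_i(w_i-qw_{i-1})^2$ with $1-q^2=6\mu/L$. The diagonal blocks of $\nabla^2f$ are diagonal matrices, and $\sigma_i\partial_i^2f\ge\mu$. All links are stationary at $(w_0q^i)_i$. Conclude as for chain A.

(b) Lemma 2 also applies to blocks $w_i=(x_i,y_i)$. Take $g_i=\frac L2y_i(x_i-x_{i-1})$, $n=\lfloor2+3K/\chi\rfloor$ and $x_0=D/\sqrt n$. All local gradients vanish at $x=(x_0,\dots,x_0)$, $y=0$. The output has $x_n=0$, so its differences sum to $-x_0$. Its gap is therefore at least $\frac{LD}6\cdot\frac{x_0}{\sqrt n}=\frac{LD^2}{6n}$.

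(c) Give every device the average of chain B with $b=L/(4\mu)$. Each successive evaluation reaches at most one new variable. ∎

We now remove the span assumption. A chain has a short description, so a device that knows its function could simply send it. We prevent this by hiding the chain among exponentially many decoys.

**Definition 2** (arbitrary protocols). Each device knows its function completely, has unlimited computing power and may use shared randomness. In each round it sends at most $S$ bits to each neighbor. The protocol succeeds if, with probability at least $2/3$, some device outputs a point within $\varepsilon$ of $z^*$.

**Theorem 2.** *Let $\kappa_{xy}=\kappa\ge C$, $\chi\ge1$, $0<\zeta\le\nu R$ and $\varepsilon\le R/C$. Suppose that $x$ and $y$ have dimension at least $\mathrm{poly}(\kappa,R/\varepsilon,R/\zeta)\log(2\chi S)$. On the network above, every protocol that succeeds on all problems in $\mathcal F(\kappa,\kappa,\zeta,R)$ needs $\Omega(\chi\mathcal T)$ rounds.*

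We use the pointer chasing bound of Nisan and Wigderson [17]. Two parties hold maps $\pi_1,\pi_2:[A]\to[A]$. Put $p_0=1$, $p_1=\pi_2(p_0)$, $p_2=\pi_1(p_1)$, and so on. *Any public-coin protocol that finds $p_j$ with probability $2/3$ using at most $j-1$ messages sends $\Omega(A/j^2)-O(j\log A)$ bits.*

Let $B_r=\{\|x\|\le r,\ \|y\|\le r\}$.

**Lemma 4.** *Let $h$ be smooth, with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le\Gamma$ on $B_{3r}$. There is a smooth function $[h]_r$ that equals $h$ on $B_r$ and satisfies everywhere*
$$\|\nabla[h]_r\|\le C\Gamma r,\qquad\|\nabla^2[h]_r\|\le C\Gamma,\qquad\nabla^2_{xx}[h]_r\succeq\beta\,\nabla^2_{xx}h,\qquad\nabla^2_{yy}[h]_r\preceq\beta\,\nabla^2_{yy}h.$$
*Here $\beta(z)\in[0,1]$ does not depend on $h$ and vanishes outside $B_{3r}$.*

*Proof.* Fix a smooth $\beta_0$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth convex $\rho_0$ that vanishes on $[0,1]$, has $\rho_0''\ge1$ on $[\frac32,3]$ and is affine on $[4,\infty)$. Put $\beta=\beta_0(\|x\|/r)\beta_0(\|y\|/r)$ and
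$$[h]_r=\beta h+C'\Gamma r^2\big(\rho_0(\|x\|/r)-\rho_0(\|y\|/r)\big).$$
On $B_{3r}$ we have $h=O(\Gamma r^2)$ and $\nabla h=O(\Gamma r)$, which gives the norm bounds. The matrix $\nabla^2_{xx}(\beta h)-\beta\nabla^2_{xx}h$ has norm $O(\Gamma)$ and vanishes unless $2r\le\|x\|\le3r$. In that shell the added term has $x$-Hessian at least $C'\Gamma I/6$, which dominates for large $C'$. The argument for $y$ is symmetric. ∎

*Proof of Theorem 2.* Take the chain of Lemma 3 for the class $\mathcal F(\frac\kappa{C_1},\frac\kappa{C_1},\frac\zeta{4C_1},\frac R2)$ and accuracy $4\varepsilon$. The absolute constant $C_1$ is fixed in Step 2. We still have $j=\Omega(\mathcal T)$, and we may assume $j\ge8$.

The link Hessians have norm at most $L_0=2\kappa/C_1$. Set aside the affine part of $g_1$, and append a zero link $g_{n+1}(w_n)$. Put $r=2\|w^*\|$ and $Q(z)=\frac{L_0}2(\|x\|^2-\|y\|^2)$.

Choose $\tau>0$ small, put $s=\lceil200r^2/\tau^2\rceil$, and then choose $\omega>0$ small. Inverse polynomials in $\kappa$, $R/\varepsilon$ and $R/\zeta$ suffice for $\tau/r$ and $\omega$ in every estimate below.

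*Step 1: construction.* The vertices of depth $i\le n$ are the words of length $i-1$ over $[A]$. Give each vertex $v$ a unit vector $\phi_v$, in the $x$-space or the $y$-space according to the type of $w_i$. Distinct vectors can be given inner products at most $\omega$ in absolute value in dimension $O(n\omega^{-2}\log A)$, for example by a random choice.

For $2\le i\le n$, the group owning link $i$ joins each word of depth $i-1$ to its extension by $\pi(\text{last letter})$. Here $\pi$ is that group's map, and the last letter of the empty word is $1$. Link $1$ is placed on the empty word, and a copy of link $n+1$ on each word of depth $n$.

The links of one group are disjoint. Together, the links form disjoint paths ending at depth $n$. The path $v_1,\dots,v_n$ starting from the empty word spells $p_1,p_2,\dots$.

In the variables of link $i$, the function $Q-g_i$ is convex-concave. Put $\psi_i=[Q-g_i]_\tau-(Q-g_i)$. By Lemma 4, $\psi_i$ vanishes on $B_\tau$, has Hessian of norm $O(L_0)$, and satisfies
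$$\nabla\psi_i=\nabla(g_i-Q)+O(L_0\tau),\qquad\nabla_{xx}^2(Q+\psi_i)\succeq\nabla^2_{xx}g_i,\qquad\nabla_{yy}^2(Q+\psi_i)\preceq\nabla^2_{yy}g_i.\tag{5}$$

For $k=1,2$, let $\Psi_k(z)$ be the sum of $\psi_i$ over all links of $V_k$, evaluated at the numbers $\langle\phi_v,z\rangle$ for the vertices $v$ of the link. Devices in $V_k$ hold
$$(1+\delta)Q+[\Psi_k]_r,\qquad\delta=Cs\omega.$$
Those in $V_1$ also hold the linear part of $g_1$, evaluated at $\langle\phi_{v_1},z\rangle$. Devices in $V_0$ hold zero.

*Step 2: smoothness and convexity.* Fix $z\in B_{3r}$, so that $\|z\|\le5r$. Any $s$ of the vectors $\phi_v$ have a Gram matrix of norm at most $2$. Hence fewer than $s$ vertices have $|\langle\phi_v,z\rangle|>\tau/2$. Only links containing such vertices contribute to $\nabla^2\Psi_k(z)$, and they cover a set $U$ of at most $3s$ vertices.

Replace $(\phi_v)_{v\in U}$ by the orthonormal factor of its polar decomposition. This respects the split into $x$ and $y$, and changes the Hessians by $O(L_0s\omega)$. In particular $\|\nabla^2\Psi_k\|=O(L_0)$ on $B_{3r}$, so Lemma 4 applies. All local Hessians then have norm $O(L_0)$, which is at most $\kappa$ for a suitable $C_1$.

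Define $G_k\succeq0$ on the $x$-vertices as follows. It has a block $\nabla^2_{xx}g_i$ on each link of $V_k$, and diagonal entry $L_0$ on each vertex that these links do not cover. On every path, $\frac13(G_1+G_2)$ dominates a principal submatrix of the chain's $\nabla^2_{xx}f$. Thus $\frac13(G_1+G_2)\succeq I$.

By (5), in the orthonormal frame $\nabla^2_{xx}(Q+\Psi_k)$ dominates the submatrix of $G_k$ indexed by $U$. It equals $L_0I$ on the orthogonal complement. Lemma 4 gives
$$\nabla^2_{xx}(Q+[\Psi_k]_r)\succeq(1-\beta)L_0I+\beta\,\nabla^2_{xx}(Q+\Psi_k),$$
and the term $\delta Q$ absorbs the error $O(L_0s\omega)$. So every local function is convex in $x$, and the average is $1$-strongly convex in $x$. The argument for $y$ is symmetric.

*Step 3: the solution.* Let $\tilde z=\sum_iw_i^*\phi_{v_i}\in B_r$. Up to an error of at most $\tau/2$, the number $\langle\phi_v,\tilde z\rangle$ equals $w_i^*$ if $v=v_i$ and zero otherwise. Hence only links on the true path contribute to the gradients.

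The links of each group cover this path, so the terms $\nabla Q$ cancel in (5). Therefore
$$F_m(\tilde z)=\sum_iF_m^{\rm chain}(w^*)_i\,\phi_{v_i}+O\big(L_0(n\tau+\delta r)\big).$$
The main terms average to zero. By strong monotonicity, $\|z^*-\tilde z\|=O(L_0(n\tau+\delta r))$. For small $\tau$ and $\omega$ this gives $\|z^*-\tilde z\|\le\varepsilon/10$, $\|z^*\|\le R$ and disagreement at most $\zeta$.

Suppose that $\|z-z^*\|\le\varepsilon$. Then $z\in B_{3r}$, and $(\langle\phi_{v_i},z\rangle)_{i>j}$ is within $2\varepsilon$ of $(w_i^*)_{i>j}$, whose norm exceeds $4\varepsilon$. So some $v_i$ with $i>j$ belongs to the list
$$\mathcal L(z)=\{v:|\langle\phi_v,z\rangle|>\tau/2\},$$
which has fewer than $s$ words.

*Step 4: reduction.* Party $k$ simulates $V_k$ and $V_0$. During $\ell$ consecutive rounds, the messages sent by the centers depend only on the states of $V_0$ at the start of those rounds. Both parties can therefore simulate these rounds on their own. They then exchange the messages their groups sent and update $V_0$. On the complete graph they exchange messages after each round.

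At the end, each party forms $\mathcal L(z)$ for all its outputs in $B_{3r}$. It sends the words of depth greater than $j$ that are consistent with its own map. A word consistent with both maps lies on the true path and contains $p_j$. One more exchange announces it.

Thus $K$ network rounds give $\lceil K/\ell\rceil+2$ simultaneous exchanges, which can be arranged as $\lceil K/\ell\rceil+3$ alternating messages. They use $O(KM^2S+Msn\log A)$ bits. If $K\le(j-4)\ell$, this contradicts the pointer chasing bound for a sufficiently large $A$ polynomial in $\chi,S,s,n$. Since $\ell\ge\chi/6$, the theorem follows. ∎

### 3.2 Optimal algorithm

Let $T_m=F_m+\mathcal N_{\mathcal Z}$, where $\mathcal N_{\mathcal Z}$ is the normal cone. Put $\mathbf u^*=\Pi\mathbf F(\mathbf z^*)$. Then $u_m^*\in T_m(z^*)$, $\bar{\mathbf u}^*=0$ and $\|\mathbf u^*\|\le\zeta$.

The method works in epochs. While the error is large compared with $\zeta$, zero is a good enough estimate of $\mathbf u^*$ and the epochs are short. Only later does the method need to learn $\mathbf u^*$.

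Local subproblems are solved by the anchored extragradient method [20, 21].

> **Algorithm 1.** $\mathtt{Local}_m(s,z_0,\gamma)$
>
> Put $\Phi(z)=\gamma F_m(z)+z-s$, $\eta=1/(1+\gamma\Lambda)$, $n=\lceil40/\eta\rceil$ and $r_0=0$. For $t=0,\dots,n-1$:
>
> 1. $b_t=(z_0+tz_t)/(t+1)$ and $z_{t+1/2}=b_t-\frac t{t+1}\eta r_t$.
> 2. $z_{t+1}=\mathrm{proj}_{\mathcal Z}(b_t-\eta\Phi(z_{t+1/2}))$.
> 3. $r_t'=(b_t-z_{t+1})/\eta$ and $r_{t+1}=r'_t+\Phi(z_{t+1})-\Phi(z_{t+1/2})$.
>
> Return $z=z_n$ and $g=(r_n-z_n+s)/\gamma$.

> **Algorithm 2.** $\mathtt{Epoch}(\mathbf w,\mathbf u,\lambda)$
>
> Put $\gamma=1/\lambda$, $N=\lceil4000\lambda\rceil$, $\mathbf z^0=\mathbf w^0=\mathbf w$, $\mathbf v^0=\gamma\mathbf u$ and $\mathbf q^0=0$. For $k=1,\dots,N$:
>
> 1. Each device computes $(z_m^k,g_m^k)=\mathtt{Local}_m(w_m^{k-1}+v_m^{k-1},z_m^{k-1},\gamma)$.
> 2. Communication: $\mathbf w^k=P(\mathbf w^{k-1}+\mathbf v^{k-1}-\gamma\mathbf g^k)$ and $\mathbf q^k=P(\mathbf q^{k-1}+\mathbf z^k)$.
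> 3. $\mathbf v^k=\mathbf v^{k-1}-\mathbf z^k+\mathbf q^k-\mathbf q^{k-1}$.
>
> With $\hat{\mathbf F}=\frac1N\sum_{k=1}^N\mathbf F(\mathbf z^k)$, return $\hat{\mathbf z}=\frac1N\sum_{k=1}^N\mathbf z^k$ and $\mathbf u^+=\hat{\mathbf F}-P(\hat{\mathbf F}-\mathbf u)$.

> **Algorithm 3.** Restarted method
>
> Replace $R$ by $\max\{R,\zeta/\nu\}$. Start from $\mathbf w=(z^0,\dots,z^0)$ and $\mathbf u=0$. For $j=0,\dots,\lceil\log_2\frac R\varepsilon\rceil-1$, with $R_j=2^{-j}R$:
>
> - *Cold epoch.* If $\zeta/R_j\le20\nu$, run $\mathtt{Epoch}$ with $\lambda_j=\max\{\sqrt\kappa,\zeta/R_j\}$ and set $\mathbf w=\hat{\mathbf z}$.
> - *Warm epoch.* Otherwise run it with $\lambda_j=40\nu$ and set $(\mathbf w,\mathbf u)=(\hat{\mathbf z},\mathbf u^+)$.

For $\mathcal Z=\mathbb R^d$ this is a span method.

**Theorem 3.** *Let Assumptions 1–4 hold and let $\varepsilon\le R/2$. Algorithm 3 returns points $w_m\in\mathcal Z$ with $\frac1M\sum_m\|w_m-z^*\|^2\le\varepsilon^2$ after $O(\chi\mathcal T)$ rounds, with at most two vectors per message. If $\zeta\le\nu R$, each device evaluates its operator $O(\Lambda\log\frac R\varepsilon)$ times.*

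The acceleration comes from the next lemma. Lipschitz continuity alone would give (6) with $\Lambda^2$ in place of $\kappa$.

**Lemma 5.** *For every tuple $\mathbf p$,*
$$\|\mathbf p-\mathbf z^*\|^2\le4\langle\mathbf F(\mathbf p)-\mathbf F(\mathbf z^*),\mathbf p-\mathbf z^*\rangle+5\kappa\|\Pi\mathbf p\|^2.\tag{6}$$

*Proof.* Put $G(a)=F_m(z^*+a)-F_m(z^*)$ and $h_m(a)=\langle G(a),a\rangle\ge0$. Monotonicity gives $\langle G(a),b\rangle\le\langle G(a+b),b\rangle$ and $\langle G(b),a\rangle\le\langle G(a+b),a\rangle$. Add these to $\langle G(a)-G(b),a-b\rangle\le\kappa\|a-b\|^2$ to obtain
$$h_m(a)+h_m(b)\le h_m(a+b)+\kappa\|a-b\|^2.$$
Take $a=(\bar p-z^*)/2$ and $b=p_m-z^*-a$, so that $a-b=\bar p-p_m$. Drop $h_m(b)$ and average over $m$. Strong monotonicity gives $\frac1M\sum_mh_m(a)\ge\|a\|^2$. Finally, use $\|\mathbf p-\mathbf z^*\|^2=4\|a\|^2+\|\Pi\mathbf p\|^2$ and $\kappa\ge1$. ∎

Let $J_m=(I+\gamma T_m)^{-1}$, which is nonexpansive. The following bound is known [20, 21], and we include its short proof.

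**Lemma 6.** *Algorithm 1 returns $g\in T_m(z)$ with $\|z+\gamma g-s\|\le\theta\|z_0-J_m(s)\|$.*

*Proof.* For $t\ge1$ we have $r_t\in(\Phi+\mathcal N_{\mathcal Z})(z_t)$, so $g\in T_m(z)$. Lipschitz continuity gives $\|r_{t+1}-r_t'\|\le\|r'_t-\frac t{t+1}r_t\|$. After squaring, this reads
$$\tfrac\eta2(t+1)^2\|r_{t+1}\|^2-\tfrac\eta2t^2\|r_t\|^2\le\eta(t+1)\langle(t+1)r_{t+1}-tr_t,r_t'\rangle.$$
The iteration satisfies
$$t(z_{t+1}-z_t)=z_0-z_{t+1}-(t+1)\eta r_t',\qquad(t+1)(z_{t+1}-z_t)=z_0-z_t-(t+1)\eta r'_t.$$
Substitute these into $t(t+1)\langle r_{t+1}-r_t,z_{t+1}-z_t\rangle\ge0$. Together with the previous inequality, this shows that $\frac\eta2t^2\|r_t\|^2+t\langle r_t,z_t-z_0\rangle$ is nonincreasing, and hence nonpositive. Since $\langle r_n,z_n-J_m(s)\rangle\ge0$, we get $\|r_n\|\le\frac2{\eta n}\|z_0-J_m(s)\|$. ∎

**Lemma 7.** *Let $\lambda\ge\sqrt\kappa$ and $\bar{\mathbf u}=0$, and put $a^2=\|\mathbf w-\mathbf z^*\|^2+\gamma^2\|\mathbf u-\mathbf u^*\|^2$. Then $\|\hat{\mathbf z}-\mathbf z^*\|^2\le a^2/8$ and $\mathbf u^+$ has mean zero. If $\lambda=40\nu$, then also $\gamma\|\mathbf u^+-\mathbf u^*\|\le a/4$.*

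*Proof. Step 1: an exact recursion.* Each $\mathbf v^k$ has mean zero. Define
$$\mathbf s^k=\bar{\mathbf w}^k+\mathbf v^k-\Pi\mathbf q^k,\qquad\boldsymbol\xi^k=\Pi\mathbf w^k+\Pi\mathbf q^k,\qquad\mathbf s^*=\mathbf z^*+\gamma\mathbf u^*,$$
so that $\mathbf w^k+\mathbf v^k=\mathbf s^k+\boldsymbol\xi^k$. Let $\boldsymbol\rho^k=\mathbf z^k+\gamma\mathbf g^k-\mathbf w^{k-1}-\mathbf v^{k-1}$ be the local residual, and put $\mathbf e^k=\boldsymbol\xi^{k-1}+\boldsymbol\rho^k$. With $\mathbf J=(J_m)_m$, we have $\mathbf z^k=\mathbf J(\mathbf s^{k-1}+\mathbf e^k)$ and $\mathbf z^*=\mathbf J(\mathbf s^*)$.

Since $P$ preserves means, the updates give
$$\boldsymbol\delta^k:=\mathbf s^{k-1}-\mathbf s^k=\gamma\bar{\mathbf g}^k+\Pi\mathbf z^k,\qquad\mathbf t^k:=\mathbf s^k+\mathbf e^k=\bar{\mathbf z}^k+\gamma\Pi\mathbf g^k.\tag{7}$$
Put $h_k=\langle\mathbf g^k-\mathbf u^*,\mathbf z^k-\mathbf z^*\rangle\ge0$. By (7) and orthogonality, $\gamma h_k=\langle\boldsymbol\delta^k,\mathbf t^k-\mathbf s^*\rangle$. Therefore
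$$\|\mathbf s^k-\mathbf s^*\|^2+2\gamma h_k+\|\boldsymbol\delta^k\|^2=\|\mathbf s^{k-1}-\mathbf s^*\|^2+2\langle\boldsymbol\delta^k,\mathbf e^k\rangle.\tag{8}$$

*Step 2: the errors are absorbed.* Let $D,X,Y,Z$ be the $\ell_2$-norms over the epoch of the sequences $\boldsymbol\delta^k,\boldsymbol\rho^k,\boldsymbol\xi^k,\Pi\mathbf q^k$. We include $\boldsymbol\xi^0$, whose norm is at most $a$. By (4) and $\|\Pi\mathbf z^k\|\le\|\boldsymbol\delta^k\|$,
$$Z\le\theta(Z+D),\qquad Y\le a+\theta(D+X)+Z\le a+3\theta D+\theta X.$$

Lemma 6 and nonexpansiveness give $\|\boldsymbol\rho^1\|\le3\theta a$ and, for $k\ge2$,
$$\|\boldsymbol\rho^k\|\le\theta\big(\|\boldsymbol\delta^{k-1}\|+\|\boldsymbol\xi^{k-1}\|+\|\boldsymbol\xi^{k-2}\|+\|\boldsymbol\rho^{k-1}\|\big).$$
Hence $X\le\theta(3a+D+2Y+X)$. Adding the bounds on $X$ and $Y$ gives $X+Y\le\frac43a+\frac14D$.

Since $\|\mathbf s^0-\mathbf s^*\|\le a$, summing (8) gives $D^2\le a^2+2D(X+Y)$. It follows that $D\le6a$ and $X+Y\le3a$. Sum (8) again, now using $2\langle\boldsymbol\delta,\mathbf e\rangle-\|\boldsymbol\delta\|^2\le\|\mathbf e\|^2$. For all $k\le N$ we obtain
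$$\|\mathbf s^k-\mathbf s^*\|\le4a,\qquad\|\mathbf e^k\|\le3a,\qquad\sum_{i=1}^Nh_i\le\frac{5a^2}\gamma.\tag{9}$$

*Step 3: the primal output.* Hats denote averages over $k=1,\dots,N$. Telescoping gives $\|\Pi\hat{\mathbf z}\|\le\|\hat{\boldsymbol\delta}\|\le5a/N$. Also $\|\hat{\mathbf t}-\mathbf s^*\|\le7a$. By (7),
$$\gamma\langle\hat{\mathbf g}-\mathbf u^*,\hat{\mathbf z}-\mathbf z^*\rangle=\langle\hat{\boldsymbol\delta},\hat{\mathbf t}-\mathbf s^*\rangle\ge-35a^2/N.$$

Let $\mathbf p=(\hat{\mathbf z}+\mathbf z^*)/2\in\mathcal Z^M$. Averaging the inequalities $\langle\mathbf g^k-\mathbf F(\mathbf p),\mathbf z^k-\mathbf p\rangle\ge0$ gives
$$\langle\mathbf F(\mathbf p)-\mathbf u^*,\mathbf p-\mathbf z^*\rangle\le\hat h-\tfrac12\langle\hat{\mathbf g}-\mathbf u^*,\hat{\mathbf z}-\mathbf z^*\rangle\le\frac{23a^2}{\gamma N}.$$
Replacing $\mathbf u^*$ by $\mathbf F(\mathbf z^*)$ cannot increase the left side, because $u_m^*-F_m(z^*)\in\mathcal N_{\mathcal Z}(z^*)$. Lemma 5 now yields
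$$\|\hat{\mathbf z}-\mathbf z^*\|^2=4\|\mathbf p-\mathbf z^*\|^2\le\Big(\frac{368}{\gamma N}+\frac{125\kappa}{N^2}\Big)a^2\le\frac{a^2}8.$$

*Step 4: the dual output.* Monotonicity of the normal cone gives $\langle\mathbf F(\mathbf z^k)-\mathbf F(\mathbf z^*),\mathbf z^k-\mathbf z^*\rangle\le h_k$. Nonexpansiveness and (9) give $\|\mathbf z^k-\mathbf z^*\|\le7a$. By (3),
$$\|\Pi\hat{\mathbf F}-\mathbf u^*\|\le\sqrt{2\kappa\hat h}+7\kappa_{xy}a\le7\nu a.$$
We have $\mathbf u^+=\Pi\hat{\mathbf F}-\Pi P(\hat{\mathbf F}-\mathbf u)$, which has mean zero. For $\lambda=40\nu$, (4) gives $\gamma\|\mathbf u^+-\mathbf u^*\|\le(1+\theta)\frac7{40}a+\theta a\le a/4$. ∎

*Proof of Theorem 3.* Replacing $R$ by $\max\{R,\zeta/\nu\}$ changes $\mathcal T$ by at most a constant factor, so assume $\zeta\le\nu R$. We claim that epoch $j$ starts with
$$\|\mathbf w-\mathbf z^*\|\le R_j,\qquad\|\mathbf u-\mathbf u^*\|\le\lambda_jR_j.$$
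If both hold, then $a^2\le2R_j^2$, and Lemma 7 gives the first bound for epoch $j+1$. In cold epochs and in the first warm epoch, $\mathbf u=0$ and $\zeta\le\lambda_jR_j$, which gives the second bound. In later warm epochs, the second bound follows from Lemma 7. This proves the claim and the accuracy.

Epoch $j$ uses $O(\chi\lambda_j)$ rounds. Summing a geometric series, the cold epochs contribute
$$\sum\lambda_j=O\big(\sqrt\kappa\ln\tfrac R\varepsilon+\min\{\nu,\zeta/\varepsilon\}\big).$$
Warm epochs occur only if $\zeta>20\nu\varepsilon$, and there are $O(\ln\frac\zeta{\nu\varepsilon})$ of them. The total is $O(\chi\mathcal T)$ rounds. Each epoch uses $O(N(1+\gamma\Lambda))=O(\Lambda)$ operator evaluations per device. ∎

**Corollary 1.** *Let the $f_m$ be convex-concave with $L$-Lipschitz operators, and let $f$ be $\mu$-strongly-convex-strongly-concave. In the original variables, suppose that $\zeta\le LR$, $L/\mu\ge C$ and $R/\varepsilon\ge C$. Then the optimal number of rounds for span methods is (2). Algorithm 3 attains it together with the optimal number $\Theta(\frac L\mu\log\frac R\varepsilon)$ of successive gradient evaluations. For $\zeta>0$ and the dimensions in Theorem 2, no protocol improves on (2).*

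*Proof.* The class lies between those with $\kappa=\kappa_{xy}=L/(2\mu)$ and $\kappa=\kappa_{xy}=L/\mu$. Apply Theorems 1–3 and Proposition 1(c), using $\zeta/2$ in the lower bounds. ∎

Thus the communication complexity is not the oracle complexity multiplied by a network factor. Weak coupling gives a second example. For $L_x/\mu_x=L_y/\mu_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, halving the error takes $\Theta(\kappa^{3/4})$ gradient evaluations [10, Theorem 2.4]. It takes only $O(\chi\sqrt\kappa)$ rounds whenever $\zeta\le\nu R$.

*Unknown $\zeta$ and $R$.* The round bound does not require these values. Split a budget of $T\ge C\sqrt\kappa$ iterations into three equal parts:

1. Run cold epochs with $\lambda=\sqrt\kappa$.
2. Run cold epochs, doubling $\lambda$ up to at most $40\nu$.
3. If $40\nu$ was reached, run warm epochs.

By Lemma 7 and induction, the squared error after $i$ cold epochs is at most $8^{-i}R^2+\zeta^2/\lambda^2$, where $\lambda$ is the last parameter used. Each warm epoch multiplies $a^2$ by at most $3/16$. The final error is therefore
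$$Re^{-\Omega(T/\sqrt\kappa)}+O\big(\zeta/\min\{T,\nu\}\big)e^{-\Omega(T/\nu)},$$
which is at most $\varepsilon$ once $T\ge C\mathcal T$.

The last statement includes the two network classes for which [1] asked for lower bounds. Mixing matrices are doubly stochastic.

**Corollary 2.** *Theorems 1 and 3 hold with $\chi$ replaced by:*

- *$\sqrt\chi$, for a fixed graph;*
- *$B\chi$, if every product of $B$ consecutive mixing matrices contracts disagreement by $1-1/\chi$, as in [22];*
- *$1/p$, in mean square, for i.i.d. mixing matrices with $\mathbb E\|\Pi\tilde W\mathbf a\|^2\le(1-p)\|\Pi\mathbf a\|^2$, as in [23].*

*Proof.* The upper bound uses only (4). This costs $O(\sqrt\chi)$ rounds with Chebyshev polynomials [16], $O(B\chi)$ rounds, and $O(1/p)$ rounds, respectively. In the random case, (4) holds in $L^2$ because $P$ is independent of its argument. Lemma 7 then holds with $L^2$-norms and expected inner products.

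For the lower bounds, only Lemma 2 changes. In the first case, place $V_1,V_0,V_2$ along a path, with $\lfloor\sqrt\chi/3\rfloor$ devices in each group, or use a triangle if $\chi<9$. In the second, use the network of Section 3.1 in every $B$-th round and no edges otherwise. In the third, average exactly on a triangle with probability $p$ and use no edges otherwise. With probability at least $1/2$, at most $2pK$ of the first $K$ rounds have edges, and we apply Lemma 3 with accuracy $2\varepsilon$. ∎

## 4 Conclusion

We determined how the communication complexity of decentralized strongly-convex-strongly-concave problems depends on disagreement at the solution. The coupling between the players always costs local computation. It costs communication only to the extent that the devices disagree. Proposition 1 shows that both local convex-concavity and strong convex-concavity of the average are needed for this.

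Some questions remain. The lower bound for arbitrary protocols is proved for $\zeta>0$ and $\kappa_{xy}=\kappa$, and we do not know whether long messages help when $\kappa_{xy}\gg\kappa$. Local computation is optimal for a single smoothness constant, but does not reach the bound of [10] for weak coupling. Finally, the numerical constants have not been optimized, and the method has not been tested experimentally.
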